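\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\II}{\mathbb I}
\newcommand{\PP}{\mathbf P}
\newcommand{\1}{\mathbf 1}
\newcommand{\LL}{\mathcal L}
\newcommand{\FF}{\mathcal F}
\newcommand{\hG}{\widehat G}
\newcommand{\hH}{\widehat H}
\newcommand{\nup}{\overline\nu}
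\newcommand{\nlo}{\underline\nu}
\DeclareMathOperator{\Sel}{\mathbf{Sel}}
\DeclareMathOperator{\Mid}{mid}

\title[Selections under Many Quantile Restrictions]{Bounds for Selections of
Random Intervals under Arbitrarily Many Quantile Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We consider selections of a random interval $Y=[y_L,y_U]$ with integrable
endpoints, on a fixed non-atomic probability space, under an arbitrary family of
quantile restrictions. Whenever some selection meets the restrictions, we show
that the attainable means form an interval and give its endpoints in closed
form. This extends the single-median formula of Beresteanu and Moosavi
Ramezanzadeh to any number of restrictions at any levels. Under the same
hypothesis, an optimal matching formula gives the sharp upper bound on the
probability of a finite union of compact intervals. An additional mean
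restriction, at an interior value, requires only one Lagrange multiplier. We
also find a necessary and sufficient condition, involving only strictly nested
intervals, for every selectionable distribution to be the law of a selection on
the given space. If this condition holds, or if the restrictions are finite in
number, then the quantile restrictions can be checked for feasibility two at a
time, and the bounds are attained.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

Fix a complete non-atomic probability space $(\Omega,\mathcal A,\PP)$ and, on
it, a random interval $Y=[y_L,y_U]$ with integrable endpoints. Write $\Sel(Y)$
for the set of random variables $y$ with $y_L\le y\le y_U$ a.s. Their means fill
the Aumann expectation $[\E y_L,\E y_U]$; see \cite{Molchanov}. Beresteanu and
Moosavi Ramezanzadeh \cite{BM} computed the part of this interval that remains
when one median of $y$ is prescribed. They left the corresponding formula at
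other quantile levels open \cite[Remark 2.27]{BM}.

Here we allow any number of restrictions at once. For arbitrary functions
$G,H:\R\to[0,1]$, put
\begin{equation}\label{eq:sel}
\Sel(Y\mid G,H):=\bigl\{y\in\Sel(Y):\ \PP(y\le t)\ge G(t),\
\PP(y\ge t)\ge H(t)\ \text{ for all }t\bigr\}.
\end{equation}
To require that $q$ be an $\alpha$-quantile, one sets $G(q)=\alpha$ and
$H(q)=1-\alpha$. Both functions are zero where nothing is required. Thus
\eqref{eq:sel} covers a median, a table of deciles, and any band around the
distribution function. We ask when this set is nonempty and which values of
$\E[y]$ and $\PP(y\in A)$ it produces.

Two difficulties arise that are absent for a single median. First, the
restrictions interact through the joint law of $(y_L,y_U)$, so intersecting the
ranges obtained from each of them does not give sharp bounds. Second, with
infinitely many restrictions, enlarging the probability space can turn an
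infeasible problem into a feasible one. Randomizing between two selections is
then no longer available as a method of proof.

\subsection{Related Literature}

The closest work is \cite{BM}. Its Proposition 2.7 is the median formula just
mentioned. Its Theorems 2.13 and 2.20 give dual formulas for event
probabilities under one mean restriction and for the mean under one moment
restriction. With finitely many restrictions, the general method of \cite{BMM}
expresses sharp bounds through a convex program with a multiplier for each
restriction. Banks, Glinnan and Komarova \cite{BGK} compute bounds on inequality
indices from interval data and auxiliary information by mathematical
programming. Explicit results are available when a band or a list of quantiles
is the only information, with no random interval present \cite{UD,YZ,IN}.

The distributions of selections were characterized by Artstein \cite{Artstein},
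with the probability space allowed to vary. On a fixed space some of them may be
missing \cite{HK}. Richness conditions that exclude this for all correspondences
simultaneously appear in \cite{KS,HS}. For a given random interval, Miranda,
Couso and Gil \cite{MCG} provide counterexamples, sufficient conditions, and
results on weak closures. Weak approximation does not suffice for our purpose,
since it need not preserve the restrictions.

Several of our tools are borrowed. Lemma~\ref{lem:greedy} iterates the least-gap
rearrangement of \cite{BM} and is a form of the earliest-deadline rule of
matching and scheduling theory \cite{Glover,Horn}. At the level of
distributions, our feasibility condition is of the Hall type familiar there. The
use of an auxiliary transport cost to single out a constrained coupling comes
from optimal transport; see, for example, \cite{CDJ}. The pasted distribution in
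Subsection~\ref{sub:moments} is of the kind used by Stoye \cite{Stoye} to bound
spread parameters.

\subsection{Our Contribution}

Our main result, Theorem~\ref{thm:mean}, states that if $\Sel(Y\mid G,H)$ is
nonempty, then its means form an interval with endpoints
\begin{align}
\E_{\max}&:=\E y_U-\int_\R\ \sup_{s<t}\,
 \bigl(G(s)-\PP(y_L\le s,\ y_U<t)\bigr)_+\,dt,\label{eq:Emax}\\
\E_{\min}&:=\E y_L+\int_\R\ \sup_{t>s}\,
 \bigl(H(t)-\PP(y_L>s,\ y_U\ge t)\bigr)_+\,ds.\label{eq:Emin}
\end{align}
No further assumption is made on $G$, $H$, $Y$ or the probability space. The
proof replaces randomization by a deformation of selections that preserves every
restriction exactly (Lemma~\ref{lem:deform}).

We also determine when every selectionable distribution is realized on the given
space (Theorem~\ref{thm:realize}). The condition, called (R), holds for example
whenever $(y_L,y_U)$ has a density. Under (R), or with finitely many
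restrictions, feasibility reduces to a pairwise inequality and both endpoints
are attained. If (R) fails, each of these two conclusions fails for some $G,H$.

We then extend the dual formulas of \cite{BM} to any nonempty
$\Sel(Y\mid G,H)$, at interior values of the prescribed mean or moment
(Theorem~\ref{thm:match}). One multiplier suffices however many quantiles are
restricted, and the dual function is the value of a matching problem with an
explicit kernel. Under (R), or with finitely many restrictions, we remove the
multiplier for quantiles and interval probabilities given the mean
(Proposition~\ref{prop:quant}). We do the same for the largest mean of a
nonnegative selection given an interior value of a moment of order $r>1$
(Proposition~\ref{prop:convex}).

\subsection{Notation and preliminaries}

We write $x_+=\max\{x,0\}$, and $\Mid(a,b,c)$ for the middle one of three
numbers. The \emph{uniform distance} between two laws on $\R$ is the supremum
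distance between their distribution functions.

\medskip\noindent\textbf{Intervals and selectionable laws.}
We identify $[l,u]$ with the point $z=(l,u)$ of $\II:=\{(l,u)\in\R^2:l\le u\}$,
and let $\eta$ be the law of $Y$. A law $\nu$ on $\R$ is \emph{selectionable},
written $\nu\in\LL(Y)$, if some coupling of $\eta$ and $\nu$ is concentrated on
$\{(z,x):x\in z\}$. These couplings form a convex, tight and weakly closed set,
so $\LL(Y)$ is convex and weakly compact. It contains the law of each selection.
Its members satisfy $\nu(I)\ge\PP(Y\subseteq I)$ for every interval $I$. We put
\[
c(s,t):=\PP(s<y_L,\ y_U<t),\qquad -\infty\le s<t\le\infty.
\]

\medskip\noindent\textbf{Integrands.}
A Borel function $f$ is \emph{dominated} if $\sup_{x\in Y}|f(x)|$ has an
integrable majorant. Let $\FF$ be the class of sums $f=f_\uparrow+f_\downarrow$
of real functions, where $f_\uparrow$ is nondecreasing and right-continuous,
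$f_\downarrow$ is nonincreasing and left-continuous, and both are integrable
when evaluated at $y_L$ and at $y_U$. Such $f$ are dominated. Let
$\mu_\uparrow=df_\uparrow$ and $\mu_\downarrow=-df_\downarrow$. For
$\nu,\nu'\in\LL(Y)$, Fubini's theorem gives
\begin{equation}\label{eq:fubini}
\int f\,d(\nu-\nu')=\int(\nu-\nu')[t,\infty)\,\mu_\uparrow(dt)
+\int(\nu-\nu')(-\infty,s]\,\mu_\downarrow(ds).
\end{equation}
The two integrands are bounded in absolute value by
\begin{equation}\label{eq:major}
\PP(y_L<t\le y_U)\in L^1(\mu_\uparrow)\qquad\text{and}\qquad
\PP(y_L\le s<y_U)\in L^1(\mu_\downarrow).
\end{equation}
Hence $\nu\mapsto\int f\,d\nu$ is continuous on $\LL(Y)$ in the uniform
distance. By the portmanteau theorem and Fatou's lemma it is also weakly upper
semicontinuous. It is weakly continuous if $-f\in\FF$ as well.

\medskip\noindent\textbf{Non-atomicity.}
Each event $B$ carries a random variable whose distribution on $B$ is any
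prescribed Borel measure of mass $\PP(B)$. We also use Lyapunov's theorem in the
form of \cite{DWW}: for a random variable $p$ with values in $[0,1]$ and
integrable $X_1,\dots,X_k$, some event $B$ satisfies $\E[\1_BX_i]=\E[pX_i]$ for
all $i$.

\medskip\noindent\textbf{Optimal transport.}
Let $\mu,\mu'$ be finite Borel measures of equal mass on Polish spaces, and let
$k$ be a Borel function on the product. We need two published results.
\begin{itemize}
\item[(T1)] If $k$ takes values in $[0,\infty]$, a coupling that minimizes
$\int k$, with finite value, is concentrated on a Borel set any two points of
which satisfy $k(z,x)+k(z',x')\le k(z,x')+k(z',x)$ \cite[Theorem 1(a)]{BGMS}.
\item[(T2)] If $k$ is bounded, the supremum of $\int k$ over couplings equals
the infimum of $\int\varphi\,d\mu+\int\psi\,d\mu'$ over bounded Borel
$\varphi,\psi$ with $\varphi(s)+\psi(t)\ge k(s,t)$ everywhere
\cite[Lemma 1.8 and Corollary 2.18]{Kellerer}.
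\end{itemize}

\section{Main Results}

We first identify the laws that selections can have on the given space. Three
rearrangement lemmas then lead to the range of the mean, and the remaining
bounds follow from the same lemmas.

\subsection{Restricted selection sets}

Throughout, $G,H:\R\to[0,1]$ are arbitrary, and $G(-\infty)=H(\infty)=0$.

\begin{definition}[Restricted laws and envelopes]
Let $\LL(G,H)$ be the set of $\nu\in\LL(Y)$ with $\nu(-\infty,t]\ge G(t)$ and
$\nu[t,\infty)\ge H(t)$ for all $t$. Define on $\R$
\[
\hG(t):=\sup_{-\infty\le s<t}\{G(s)+c(s,t)\},\qquad
\hH(s):=\sup_{s<t\le\infty}\{c(s,t)+H(t)\}.
\]
We call $(G,H)$ \emph{compatible} if
\begin{equation}\label{eq:C}
G(s)+c(s,t)+H(t)\le1\qquad\text{for all }-\infty\le s<t\le\infty.
\end{equation}
\end{definition}

The set $\LL(G,H)$ is convex and weakly compact. Since $\nu(s,t)\ge c(s,t)$, it
can be nonempty only if $(G,H)$ is compatible, and each of its members satisfies
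\begin{equation}\label{eq:bench}
\nu(-\infty,t)\ge\hG(t),\qquad \nu(s,\infty)\ge\hH(s).
\end{equation}

\begin{remark}[Tightening]\label{rem:tight}
Compatibility is equivalent to $H\le1-\hG$, and also to $G\le1-\hH$. Suppose
$G\le G'\le1-\hH$ and $H\le H'\le1-\hG$. Then \eqref{eq:C} holds for $(G',H')$
at every pair where $G'(s)=G(s)$ or $H'(t)=H(t)$. It therefore needs checking
only at real $s<t$ where both values have been raised.
\end{remark}

\subsection{Attainability of distributions via selections}

\begin{definition}[Nests]
A \emph{nest} is a Borel set $N\subseteq\II$ whose distinct members $(l,u)$ and
$(l',u')$ always satisfy $(l-l')(u-u')<0$. That is, one of the two intervals
lies in the interior of the other. Consider the condition
\begin{itemize}
\item[(R)] for every nest $N$ and every Borel $p:\II\to[0,1]$, there is
$B\in\mathcal A$ with $\PP(B\mid Y)=p(Y)$ a.s.\ on $\{Y\in N\}$.
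\end{itemize}
\end{definition}

The next lemma shows that a selectionable law never requires more randomization
than one biased coin, and requires it only on nests.

\begin{lemma}[Two-point representation]\label{lem:two}
For every $\nu\in\LL(Y)$ there are $y_1,y_2\in\Sel(Y)$, a Borel function
$p:\II\to[0,1]$ and countably many nests with the following property. For every
dominated $f$,
\begin{equation}\label{eq:two}
\int f\,d\nu=\E f(y_2)+\E\bigl[p(Y)\,(f(y_1)-f(y_2))\bigr],
\end{equation}
and $f(y_1)-f(y_2)$ is a.s.\ a Borel function of $Y$ that vanishes off these
nests.
\end{lemma}

\begin{proof}
\textit{Step 1 (An auxiliary cost).}
Let $\eta_0$ be the atomless part of $\eta$. Distinct lines meet in
$\eta_0$-null sets, so only countably many lines have positive $\eta_0$-mass.
Choose $\theta>0$ such that every level set of $w(l,u):=\arctan(l+\theta u)$ is
$\eta_0$-null. Let $k(z,x)=4-w(z)\arctan x$ if $x\in z$, and $k(z,x)=\infty$
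otherwise. By compactness some coupling $\gamma$ of $\eta$ and $\nu$ minimizes
$\int k$, and the value is finite. Let $\Gamma\subseteq\{(z,x):x\in z\}$ be a
set of full measure as in (T1).

Take $(z,x),(z',x')\in\Gamma$ with $z=(l,u)$ and $z'=(l',u')$. If $w(z)<w(z')$
and $x'<x$, then exchanging $x$ and $x'$ would lower the cost unless
$x'\notin z$ or $x\notin z'$. Since $l'\le x'<x\le u$, we obtain
\begin{equation}\label{eq:swap}
w(z)<w(z')\ \text{ and }\ x'<x\quad\Longrightarrow\quad
x'<l\ \text{ or }\ x>u'.
\end{equation}
Write $\gamma(dz,dx)=\eta(dz)\gamma_z(dx)$. We consider only the Borel set, of
full $\eta$-measure, of those $z$ for which $\gamma_z$ is concentrated on the
section $\Gamma_z$.

\smallskip
\textit{Step 2 (Mass splits only on nests).}
For rational $b$, let $N_b$ be the set of $z$ for which $\gamma_z$ charges both
$(-\infty,b)$ and $(b,\infty)$. Off $\bigcup_bN_b$, each $\gamma_z$ is a point
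mass. Let $z\ne z'$ belong to $N_b$. If $w(z)=w(z')$, then
$l-l'=-\theta(u-u')$, so $(l-l')(u-u')<0$. Otherwise we may assume
$w(z)<w(z')$. Choose $x\in\Gamma_z$ and $x'\in\Gamma_{z'}$ with $x'<b<x$. By
\eqref{eq:swap}, $l'<l$ or $u'<u$. Because $l+\theta u<l'+\theta u'$, the first
case forces $u<u'$ and the second forces $l<l'$. So $N_b$ is a nest.

\smallskip
\textit{Step 3 (At most two points).}
For rationals $a<b$, let $N_{a,b}$ be the set of $z$ for which $\gamma_z$
charges each of $(-\infty,a)$, $(a,b)$ and $(b,\infty)$. Every such $z$ contains
$[a,b]$. Suppose $z,z'\in N_{a,b}$ and $w(z)<w(z')$. Applying \eqref{eq:swap}
with $x'<a<x<b$ gives $l'<l$. Applying it with $a<x'<b<x$ gives $u'<u$. These
two inequalities contradict $w(z)<w(z')$. Thus $w$ is constant on $N_{a,b}$, and
$\eta_0(N_{a,b})=0$. It follows that the support of $\gamma_z$ has at most two
points for $\eta_0$-a.e.\ $z$.

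\smallskip
\textit{Step 4 (The selections).}
For each atom $z$ of $\eta$, let $y_1=y_2$ on $\{Y=z\}$ be a random variable
with conditional law $\gamma_z$. Elsewhere let $y_1$ and $y_2$ be the smallest
and largest points of the support of $\gamma_Y$. Let $p(z)$ be the mass that
$\gamma_z$ gives to the smallest point of its support. These choices have the
stated properties.
\end{proof}

\begin{theorem}[Realization on the given space]\label{thm:realize}
Every $\nu\in\LL(Y)$ is the law of some $y\in\Sel(Y)$ if and only if
\textup{(R)} holds.
\end{theorem}

\begin{proof}
\emph{Sufficiency.}
Apply Lemma~\ref{lem:two}. Borel subsets of nests are nests, so we may take the
nests disjoint. Pasting the events given by (R), we obtain $B$ with
$\PP(B\mid Y)=p(Y)$ whenever $Y$ lies in one of them. By \eqref{eq:two}, the
selection equal to $y_1$ on $B$ and to $y_2$ elsewhere has law $\nu$.

\medskip\noindent\emph{Necessity.}
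Fix $N$ and $p$. A nest contains at most one degenerate interval $z$, and on
$\{Y=z\}$ non-atomicity supplies the required event. Up to an $\eta$-null set,
the rest of $N$ is a countable disjoint union of compact sets. By pasting, we
may therefore assume that $N$ is nonempty and compact, with no degenerate
member.

On $N$ the lower endpoint is a continuous, strictly decreasing function of the
upper endpoint. Let $o$ be the midpoint of the smallest member of $N$. Linear
interpolation extends this function to a decreasing homeomorphism
$\sigma:[o,\infty)\to(-\infty,o]$. Put $N':=\{(\sigma(u),u):u>o\}\supseteq N$
and
\[
g(x):=\arctan x\quad(x\ge o),\qquad g(x):=\arctan\sigma^{-1}(x)\quad(x\le o).
\]
The function $g$ is strictly decreasing up to $o$ and strictly increasing after
it. On an interval $z\notin N'$ it has a unique maximizer. On $z\in N'$ its
maximizers are the two endpoints.

Define $\nu\in\LL(Y)$ by choosing the maximizer when $z\notin N'$, and by
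choosing $u$ with probability $p(z)$ and $l$ otherwise when $z=(l,u)\in N'$. Let
$y\in\Sel(Y)$ have law $\nu$. Then $\E g(y)=\E\max_Yg$, so $y$ is a.s.\ a
maximizer. The event $\{Y\notin N'\}$ therefore contributes the same measure to
$\nu$ and to the law of $y$. Subtracting it, we get for all Borel
$S\subseteq(o,\infty)$
\[
\PP(y=y_U,\ Y\in N',\ y_U\in S)=\E\bigl[p(Y)\,\1_{\{Y\in N',\,y_U\in S\}}\bigr].
\]
On $\{Y\in N'\}$ we have $Y=[\sigma(y_U),y_U]$. Hence $B=\{y=y_U\}$ is the
required event.
\end{proof}

\begin{remark}
If the atomless part of $\eta$ charges no nest, then (R) follows from
non-atomicity. This is so when $(y_L,y_U)$ has a density, when the endpoints are
comonotone, and when one endpoint is discrete. Condition (R) also holds if
$\Omega$ carries a uniform variable independent of $Y$.
\end{remark}

We speak of the \emph{regular case} when (R) holds, or when $G$ and $H$ vanish
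off a finite set.

\begin{corollary}\label{cor:transfer}
In the regular case, for every $\nu\in\LL(G,H)$ and all dominated
$f_1,\dots,f_k$, some $y\in\Sel(Y\mid G,H)$ satisfies
$\E f_i(y)=\int f_i\,d\nu$ for all $i$.
\end{corollary}

\begin{proof}
Under (R), use Theorem~\ref{thm:realize}. Otherwise add the indicators of the
finitely many restricted half-lines to the list. Apply Lyapunov's theorem to
$p(Y)$ and the variables $f_i(y_1)-f_i(y_2)$ of Lemma~\ref{lem:two}. Take
$y=y_1$ on the resulting event and $y=y_2$ elsewhere.
\end{proof}

\subsection{Auxiliary rearrangement lemmas}

\begin{lemma}[Successive rearrangement]\label{lem:greedy}
Let $s_1<\dots<s_k$ and $0\le\alpha_i\le\PP(y_L\le s_i)$. Put $s_0=-\infty$ and
$\alpha_0=0$. There is $y\in\Sel(Y)$ with values in $\{y_U,s_1,\dots,s_k\}$ such
that
\[
\PP(y<t)=\max_{i:\,s_i<t}\{\alpha_i+c(s_i,t)\}\qquad\text{for all }t\in\R.
\]
\end{lemma}

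\begin{proof}
Start with $y^0=y_U$. Given $y^{i-1}$, use non-atomicity to choose
$\tau\in[-\infty,\infty]$ and an event $S_i$ of probability $\alpha_i$ with
\[
\{y_L\le s_i,\ y^{i-1}<\tau\}\subseteq S_i\subseteq
\{y_L\le s_i,\ y^{i-1}\le\tau\}.
\]
Let $y^i=\min\{y^{i-1},s_i\}$ on $S_i$ and $y^i=y^{i-1}$ elsewhere. This is a
selection. For $t\le s_i$ we have $\{y^i<t\}=\{y^{i-1}<t\}$.

For $t>s_i$ we have $\{y^i<t\}=S_i\cup\{y^{i-1}<t\}$. One of the events $S_i$
and $\{y_L\le s_i,\,y^{i-1}<t\}$ contains the other, and $y^{i-1}=y_U$ on
$\{y_L>s_i\}$. Therefore
\begin{align*}
\PP(y^i<t)&=\max\{\alpha_i,\ \PP(y_L\le s_i,\,y^{i-1}<t)\}+c(s_i,t)\\
&=\max\{\alpha_i+c(s_i,t),\ \PP(y^{i-1}<t)\}.
\end{align*}
By induction $y=y^k$ has the stated law.
\end{proof}

\begin{lemma}[Extremal laws]\label{lem:extreme}
If $(G,H)$ is compatible, then $\LL(G,H)$ contains laws $\nup$ and $\nlo$ with
\[
\nup(-\infty,t)=\hG(t),\qquad \nlo(s,\infty)=\hH(s)\qquad(s,t\in\R).
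\]
They are its greatest and least elements in the stochastic order, and their
means are $\E_{\max}$ and $\E_{\min}$.
\end{lemma}

\begin{proof}
For finite $S\subset\R$, let $K_S$ be the set of $\nu\in\LL(Y)$ such that
$\nu(-\infty,s]\ge G(s)$ for $s\in S$ and $\nu(-\infty,t)\le\hG(t)$ for all $t$.
It is weakly compact. Taking $t=\infty$ in \eqref{eq:C} gives
$G(s)\le\PP(y_L\le s)$. So Lemma~\ref{lem:greedy} applies to the points of $S$
with $\alpha_i=G(s_i)$, and it produces a member of $K_S$.

Since $K_S\cap K_{S'}=K_{S\cup S'}$, some $\nup$ lies in every $K_S$. It
satisfies $\nup[t,\infty)\ge1-\hG(t)\ge H(t)$, so $\nup\in\LL(G,H)$. By
\eqref{eq:bench}, $\nup(-\infty,t)=\hG(t)$ and $\nup$ is the greatest element.
By \eqref{eq:fubini} its mean is
\begin{equation}\label{eq:meanhat}
\E y_U-\int_\R\bigl(\hG(t)-\PP(y_U<t)\bigr)\,dt.
\end{equation}
This equals \eqref{eq:Emax}, because
$\PP(y_U<t)-c(s,t)=\PP(y_L\le s,\,y_U<t)$. The term $s=-\infty$ accounts for the
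positive part. The reflection $x\mapsto-x$ gives $\nlo$.
\end{proof}

Outside the regular case these laws need not be realized on $\Omega$. The next
lemma allows us to approach them without breaking any restriction.

\begin{lemma}[Deformation between two distribution functions]\label{lem:deform}
Let $y_0\in\Sel(Y)$ have law $\nu_0$, let $\nu_1\in\LL(Y)$, and let $F_0,F_1$ be
the two distribution functions. For every $\varepsilon>0$ there are selections
$\xi_\tau$, $0\le\tau\le1$, with $\xi_0=y_0$, such that
\begin{enumerate}
\item the law of $\xi_\tau$ is continuous in $\tau$ in total variation;
\item $\PP(\xi_\tau\le t)$ lies between $F_0(t)$ and $F_1(t)$ for all $\tau$ and
$t$;
\item $|\PP(\xi_1\le t)-F_1(t)|\le4\varepsilon$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Step 1 (A discrete random interval).}
Partition $\R$ into consecutive cells $I_1,\dots,I_n$, each a point or an open
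interval. Do this so that every open cell has mass at most $\varepsilon$ under
$\nu_0$, under $\nu_1$, and under the laws of $y_L$ and $y_U$. Put
$F_r^j:=\nu_r(I_1\cup\dots\cup I_j)$ for $r=0,1$ and $0\le j\le n$. Let $K_0$ be
the index of the cell containing $y_0$, and let
\[
J:=\{K_0\}\cup\{j:I_j\subseteq Y\}.
\]
If $y_L\in I_a$ and $y_U\in I_b$, then $J$ is a nonempty subset of
$\{a,\dots,b\}$ containing every index strictly between $a$ and $b$. So $J$
consists of consecutive integers.

For $0\le i\le j\le n$ put $c_{ij}:=\PP(J\subseteq\{i+1,\dots,j\})$. We claim
that
\begin{equation}\label{eq:cij}
c_{ij}\le F_0^j-F_0^i,\qquad c_{ij}\le F_1^j-F_1^i+2\varepsilon.
\end{equation}
The first inequality holds because $K_0\in J$. For the second, suppose
$J\subseteq\{i+1,\dots,j\}$ and $a\le i$. Then $a\notin J$, so $I_a$ is open and
$\min J=a+1$, which forces $a=i$. This has probability at most $\varepsilon$.
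The case $b>j$ is symmetric. In the remaining case
$Y\subseteq I_{i+1}\cup\dots\cup I_j$, which has probability at most
$F_1^j-F_1^i$.

\smallskip
\textit{Step 2 (New cell masses).}
Define
\[
\ell_j:=\Mid(F_0^j,\ F_1^j-3\varepsilon,\ F_1^j+\varepsilon),\qquad
m_j:=\Mid(F_0^j,\ F_1^j-\varepsilon,\ F_1^j+3\varepsilon).
\]
Both numbers lie between $F_0^j$ and $F_1^j$. In particular $\ell_j\ge0$,
$\ell_0=0$ and $m_n=1$. By \eqref{eq:cij}, each argument of $m_j$ exceeds the
corresponding argument of $\ell_i$ by at least $c_{ij}$. Hence
$\ell_i+c_{ij}\le m_j$ for $i\le j$. With $j=n$ this reads
$\ell_i\le\PP(\min J\le i)$.

Apply Lemma~\ref{lem:greedy} to the random interval $[\min J,\max J]$ with
$s_i=i$ and $\alpha_i=\ell_i$. It gives an integer-valued $K\in J$ with
\[
\ell_j\le\PP(K\le j)=\max_{0\le i\le j}(\ell_i+c_{ij})\le m_j.
\]
With $D_j:=F_1^j-F_0^j$ and $d_j:=\PP(K\le j)-F_0^j$, it follows that
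\begin{equation}\label{eq:dj}
\min\{0,D_j+\varepsilon\}\le d_j\le\max\{0,D_j-\varepsilon\},\qquad
|d_j-D_j|\le3\varepsilon.
\end{equation}

\smallskip
\textit{Step 3 (Refilling the cells).}
The pair $(K_0,K)$ takes finitely many values, so $\Omega$ carries a variable
$W$ that is uniform on $[0,1]$ and independent of it. Put
$M_\tau:=\{K\ne K_0,\ W<\tau\}$ and
\[
v_j:=\PP(K_0=j\ne K),\qquad e_j:=\PP(K=j\ne K_0).
\]
Let $\rho_{j,\tau}$ be the distribution of $y_0$ on $M_\tau\cap\{K_0=j\}$. It is
a measure on $I_j$ of mass $\tau v_j$, and it increases with $\tau$.

Set $\xi_\tau=y_0$ off $M_\tau$. The event $M_\tau\cap\{K=j\}$ has probability
$\tau e_j$. On it, give $\xi_\tau$ the distribution $(e_j/v_j)\rho_{j,\tau}$ if
$v_j>0$, and let $\xi_\tau$ equal a fixed point of $I_j$ if $v_j=0$. On this
event $j\in J\setminus\{K_0\}$, so $I_j\subseteq Y$. Thus $\xi_\tau$ is a
selection, and (i) holds. By construction, the law of $\xi_\tau$ minus $\nu_0$
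has one sign on each cell $I_j$, with total mass
$\tau(e_j-v_j)=\tau(d_j-d_{j-1})$ there.

\smallskip
\textit{Step 4 (Verification).}
Let $t\in I_j$ and $D(t):=F_1(t)-F_0(t)$. Suppose first that $I_j$ is open. By
Step 3, $\PP(\xi_\tau\le t)-F_0(t)$ lies between $\tau d_{j-1}$ and $\tau d_j$.
Both $D_{j-1}$ and $D_j$ are within $\varepsilon$ of $D(t)$. By \eqref{eq:dj},
both $d_{j-1}$ and $d_j$ therefore lie between $0$ and $D(t)$, and within
$4\varepsilon$ of $D(t)$. This gives (ii) and (iii) at $t$. If $I_j=\{t\}$, the
difference equals $\tau d_j$ and $D(t)=D_j$, so \eqref{eq:dj} applies directly.
\end{proof}

\begin{corollary}[Density under exact restrictions]\label{cor:dense}
Suppose $\Sel(Y\mid G,H)\ne\emptyset$, and let $\nu\in\LL(G,H)$. Then $\nu$ is a
limit, in the uniform distance, of laws of members of $\Sel(Y\mid G,H)$. If
$h\in\FF$ and $\int h\,d\nlo<\int h\,d\nu<\int h\,d\nup$, these members can be
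chosen with $\E h(y)=\int h\,d\nu$.
\end{corollary}

\begin{proof}
Property (ii) of Lemma~\ref{lem:deform} passes to left limits. So if
$y_0\in\Sel(Y\mid G,H)$ and $\nu_1\in\LL(G,H)$, then every $\xi_\tau$ lies in
$\Sel(Y\mid G,H)$. Taking $\nu_1=\nu$ proves the first claim.

For the second, let $\kappa=\int h\,d\nu$ and $0<\beta<1$. By the first claim,
choose $y_0\in\Sel(Y\mid G,H)$ with $\E h(y_0)<\kappa$ and with law within
$\beta$ of $(1-\beta)\nu+\beta\nlo$. Apply Lemma~\ref{lem:deform} with
$\nu_1=(1-\beta)\nu+\beta\nup$ and with $\varepsilon$ so small that
$\E h(\xi_1)>\kappa$. By property (i), $\E h(\xi_\tau)=\kappa$ for some $\tau$.
By property (ii), the law of this $\xi_\tau$ is within $2\beta$ of $\nu$.
\end{proof}

\subsection{Bounds on \texorpdfstring{$\E(y)$}{E(y)} over
\texorpdfstring{$\Sel(Y\mid G,H)$}{Sel(Y|G,H)}}

Write $\Theta(G,H):=\{\E[y]:y\in\Sel(Y\mid G,H)\}$, and recall
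\eqref{eq:Emax} and \eqref{eq:Emin}.

\begin{theorem}[Quantile-restricted Aumann expectation]\label{thm:mean}
Let $Y$ be a random interval with integrable endpoints on a non-atomic
probability space, and let $G,H:\R\to[0,1]$.
\begin{enumerate}
\item If $\Sel(Y\mid G,H)\ne\emptyset$, then $(G,H)$ is compatible and
\[
(\E_{\min},\E_{\max})\ \subseteq\ \Theta(G,H)\ \subseteq\
[\E_{\min},\E_{\max}].
\]
\item Suppose that \textup{(R)} holds, or that $G$ and $H$ vanish off a finite
set. Then $\Sel(Y\mid G,H)\ne\emptyset$ if and only if $(G,H)$ is compatible,
and in that case $\Theta(G,H)=[\E_{\min},\E_{\max}]$.
\item If \textup{(R)} fails, there is a compatible pair with
$\Sel(Y\mid G,H)=\emptyset$. There is also a pair with
$\Sel(Y\mid G,H)\ne\emptyset$ and $\E_{\max}\notin\Theta(G,H)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (i).}
The law of a restricted selection lies in $\LL(G,H)$. This gives compatibility
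and, by Lemma~\ref{lem:extreme}, the second inclusion. If
$\E_{\min}<\kappa<\E_{\max}$, some mixture of $\nlo$ and $\nup$ has mean
$\kappa$. Corollary~\ref{cor:dense} with $h(x)=x$ then gives
$\kappa\in\Theta(G,H)$.

\medskip\noindent\emph{Part (ii).}
Compatibility is necessary by (i). If it holds, apply
Corollary~\ref{cor:transfer} with $f_1(x)=x$ to the mixtures of $\nlo$ and
$\nup$.

\medskip\noindent\emph{Part (iii).}
By Theorem~\ref{thm:realize}, some $\nu\in\LL(Y)$ is not the law of a selection.
Let $G(t)=\nu(-\infty,t]$. With $H(t)=\nu[t,\infty)$ we have
$\LL(G,H)=\{\nu\}$, which proves the first assertion. With $H=0$, the selection
$y_L$ meets the restrictions and $\nup=\nu$. A law that is stochastically below
$\nu$ and has the same mean equals $\nu$. So $\E_{\max}$ is not attained.
\end{proof}

For finitely many restrictions, the proof of Lemma~\ref{lem:greedy} constructs a
selection with mean $\E_{\max}$ explicitly.

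\begin{remark}[A single quantile]
If the only restriction is that $q$ be an $\alpha$-quantile, and it is feasible,
then
\begin{align*}
\E_{\max}&=\E y_U-\int_q^\infty\bigl(\alpha-\PP(y_L\le q,\ y_U<t)\bigr)_+\,dt,\\
\E_{\min}&=\E y_L+\int_{-\infty}^q
 \bigl(1-\alpha-\PP(y_L>s,\ y_U\ge q)\bigr)_+\,ds.
\end{align*}
For $\alpha=\frac12$ this is \cite[Proposition 2.7]{BM}, rewritten by means of
\cite[Lemma 2.6]{BM}. The question in \cite[Remark 2.27]{BM} concerns the
slightly stronger restriction that $q$ be the smallest $\alpha$-quantile. If
some selection $y_0$ meets it, the endpoints are the same. Indeed, any mixture
of $\nup$ or $\nlo$ with a positive share of the law of $y_0$ has smallest
$\alpha$-quantile $q$. By Lemma~\ref{lem:deform}(ii), so does every deformation
of $y_0$ towards that mixture.
\end{remark}

\begin{example}[Restrictions interact]
Let $\Omega=[0,1]$ with Lebesgue measure and $Y(\omega)=[-\omega,\omega]$.
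Prescribe the quartiles $-\frac12,0,\frac12$. They satisfy \eqref{eq:C}. The
integrand in \eqref{eq:Emax} equals
\[
\tfrac14\text{ on }(-\tfrac12,0],\quad \tfrac12-t\text{ on }(0,\tfrac14],\quad
\tfrac14\text{ on }(\tfrac14,\tfrac12],\quad
\tfrac34-t\text{ on }(\tfrac12,\tfrac34],
\]
and vanishes elsewhere. Its integral is $\frac5{16}$, so by symmetry the mean
range is $[-\frac3{16},\frac3{16}]$. The three ranges obtained by imposing one
quartile at a time intersect in the larger interval $[-\frac7{32},\frac7{32}]$.
\end{example}

\begin{example}[An endpoint may be lost]
Keep the same $Y$, an interval version of the classical example in \cite{HK}.
Let $G$ be the distribution function of the uniform law on $[-1,1]$, and let
$H=0$. A fair coin toss between the endpoints produces this law, so it equals
$\nup$. A selection $y$ with this law would have $\E|y|=\frac12$, and hence
$|y(\omega)|=\omega$ a.s. Then $\{y>0\}$ would occupy half of every measurable
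subset of $[0,1]$, which is impossible. Since $y_L$ meets the restrictions,
Theorem~\ref{thm:mean}(i) gives $\Theta(G,H)=[-\frac12,0)$.
\end{example}

\subsection{Attainable quantiles under a mean restriction}

Let $(G,H)$ be compatible and $\kappa\in[\E_{\min},\E_{\max}]$. For $a,b\in\R$
define
\begin{align*}
P^-_\kappa(b)&:=\max\Bigl\{p\in[0,1-\hH(b)]:\
 \int_b^\infty\bigl(p+c(b,t)-\hG(t)\bigr)_+dt\le\E_{\max}-\kappa\Bigr\},\\
P^+_\kappa(a)&:=\max\Bigl\{p\in[0,1-\hG(a)]:\
 \int_{-\infty}^a\bigl(p+c(s,a)-\hH(s)\bigr)_+ds\le\kappa-\E_{\min}\Bigr\}.
\end{align*}
Both sets contain $0$, and the maxima exist by monotone convergence.

\begin{proposition}[Quantiles and intervals given the mean]\label{prop:quant}
In the regular case, with $(G,H)$ and $\kappa$ as above, consider the selections
$y\in\Sel(Y\mid G,H)$ with $\E[y]=\kappa$. A number $q$ is an $\alpha$-quantile
of one of them if and only if
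\[
1-P^+_\kappa(q)\le\alpha\le P^-_\kappa(q).
\]
For $a\le b$, the maximum of $\PP(a\le y\le b)$ among them is
$P^-_\kappa(b)+P^+_\kappa(a)-1$.
\end{proposition}

\begin{proof}
Let $a\le b$ and $p,p'\in[0,1]$. Add the restrictions $\PP(y\le b)\ge p$ and
$\PP(y\ge a)\ge p'$. We remain in the regular case. Since $a\le b$,
Remark~\ref{rem:tight} shows that the new pair is compatible exactly when
$p\le1-\hH(b)$ and $p'\le1-\hG(a)$.

The envelope $\hG(t)$ changes only for $t>b$, where it becomes
$\max\{\hG(t),p+c(b,t)\}$. By \eqref{eq:meanhat}, $\E_{\max}$ falls by the
integral in the definition of $P^-_\kappa(b)$. Symmetrically, $\E_{\min}$ rises
by the integral in the definition of $P^+_\kappa(a)$, evaluated at $p'$. By
Theorem~\ref{thm:mean}(ii), the new restrictions admit a selection with mean
$\kappa$ if and only if $p\le P^-_\kappa(b)$ and $p'\le P^+_\kappa(a)$.

The first claim is the case $a=b=q$, $p=\alpha$, $p'=1-\alpha$. The second
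follows from $\PP(a\le y\le b)=\PP(y\le b)+\PP(y\ge a)-1$.
\end{proof}

\subsection{Event probabilities: quantile-restricted and mean-restricted ranges}

Over $\LL(G,H)$, the largest masses of $(-\infty,s]$ and $[t,\infty)$ are
$1-\hH(s)$ and $1-\hG(t)$. When $s<t$, the two masses of a single law add up to
at most $1-c(s,t)$. We record the excess in the kernel
\[
\delta(s,t):=\bigl(1+c(s,t)-\hH(s)-\hG(t)\bigr)_+\quad(s<t),\qquad
\delta(s,t):=0\quad(s\ge t).
\]
For $f=f_\uparrow+f_\downarrow\in\FF$ put
\begin{equation}\label{eq:V}
V(f):=\int f_\uparrow\,d\nup+\int f_\downarrow\,d\nlo-M,\qquad
M:=\sup_\pi\int\delta\,d\pi.
\end{equation}
Here $\pi$ ranges over the \emph{partial matchings}: the Borel measures on
$\R^2$ with first marginal at most $\mu_\downarrow$ and second marginal at most
$\mu_\uparrow$. The next theorem shows in particular that $V(f)$ does not depend
on the decomposition of $f$.

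\begin{theorem}[Matching formula and dual characterization]\label{thm:match}
Suppose $\Sel(Y\mid G,H)\ne\emptyset$, and let $f\in\FF$.
\begin{enumerate}
\item $\sup\{\E f(y):y\in\Sel(Y\mid G,H)\}=V(f)$.
\item Let $h$ be continuous and nondecreasing, with $h(y_L)$ and $h(y_U)$
integrable. If $\int h\,d\nlo<\kappa<\int h\,d\nup$, then
\[
\sup\{\E f(y):y\in\Sel(Y\mid G,H),\ \E h(y)=\kappa\}
=\min_{\lambda\in\R}\{V(f+\lambda h)-\lambda\kappa\}.
\]
\end{enumerate}
In the regular case both suprema are attained.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:dense}, each supremum equals the corresponding supremum
over $\LL(G,H)$. The latter is attained, by compactness and upper
semicontinuity. In the regular case Corollary~\ref{cor:transfer} then gives an
optimal selection. It remains to compute the values over $\LL(G,H)$.

\smallskip
\textit{Step 1 (Losses).}
For $\nu\in\LL(G,H)$, the functions $\varphi_\nu(s):=\nu(s,\infty)-\hH(s)$ and
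$\psi_\nu(t):=\nu(-\infty,t)-\hG(t)$ are nonnegative. By \eqref{eq:fubini},
\[
\int f\,d\nu=\int f_\uparrow\,d\nup+\int f_\downarrow\,d\nlo-\Lambda(\nu),
\qquad
\Lambda(\nu):=\int\varphi_\nu\,d\mu_\downarrow+\int\psi_\nu\,d\mu_\uparrow.
\]
For $s<t$ we have $\nu(s,\infty)+\nu(-\infty,t)=1+\nu(s,t)\ge1+c(s,t)$. Hence
$\varphi_\nu(s)+\psi_\nu(t)\ge\delta(s,t)$ for all $s,t$. Integrating against
partial matchings gives $\Lambda(\nu)\ge M$.

\smallskip
\textit{Step 2 (Prescribed losses).}
Conversely, let $\varphi,\psi\ge0$ satisfy $\varphi(s)+\psi(t)\ge\delta(s,t)$
everywhere. Set
\[
G':=\max\{G,\ 1-\hH-\varphi\},\qquad H':=\max\{H,\ 1-\hG-\psi\}.
\]
At a pair $s<t$ where both values have been raised, \eqref{eq:C} reads
$\varphi(s)+\psi(t)\ge1+c(s,t)-\hH(s)-\hG(t)$, which holds. By
Remark~\ref{rem:tight} and Lemma~\ref{lem:extreme}, there is
$\nu\in\LL(G',H')\subseteq\LL(G,H)$. It satisfies $\varphi_\nu\le\varphi$ and
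$\psi_\nu\le\psi$.

\smallskip
\textit{Step 3 (Duality).}
Assume first that $\mu_\downarrow$ and $\mu_\uparrow$ are finite. Adjoin an
isolated point $*$ to $\R$. Extend $\mu_\downarrow$ by giving $*$ the mass
$\mu_\uparrow(\R)$, and extend $\mu_\uparrow$ by giving it the mass
$\mu_\downarrow(\R)$. Set $\delta=0$ if either argument is $*$. A coupling of
the extended measures restricts to a partial matching. So for $\varepsilon>0$,
(T2) gives $\varphi_0,\psi_0$ with $\varphi_0(s)+\psi_0(t)\ge\delta(s,t)$ whose
integrals add up to at most $M+\varepsilon$.

On $\R$ put $\varphi=\varphi_0+\psi_0(*)$ and $\psi=\psi_0+\varphi_0(*)$. These
functions are nonnegative. Their sum dominates $\delta$, because
$\varphi_0(*)+\psi_0(*)\ge0$. Their integrals over $\R$ have the same total as
those of $\varphi_0,\psi_0$ over $\R\cup\{*\}$. Step 2 now gives $\nu$ with
$\Lambda(\nu)\le M+\varepsilon$.

In general, restrict both measures to $[-n,n]$. This does not increase $M$. By
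\eqref{eq:major}, it changes $\Lambda(\nu)$ by an amount that tends to zero as
$n\to\infty$, uniformly in $\nu$. Hence $\inf\Lambda=M$ in all cases, which
proves (i).

\smallskip
\textit{Step 4 (The multiplier).}
Let $Z(\kappa')$ be the maximum of $\int f\,d\nu$ over $\nu\in\LL(G,H)$ with
$\int h\,d\nu=\kappa'$. It is finite and concave on
$[\int h\,d\nlo,\int h\,d\nup]$. For every $\lambda$ we have
$f+\lambda h\in\FF$, and (i) gives
\[
V(f+\lambda h)=\sup_{\kappa'}\{Z(\kappa')+\lambda\kappa'\}\ge
Z(\kappa)+\lambda\kappa.
\]
Equality holds when $-\lambda$ is a supergradient of $Z$ at the interior point
$\kappa$. This proves (ii).
\end{proof}

For a Borel set $A$ and $\E_{\min}<\kappa<\E_{\max}$, let $U_A(\kappa)$ be the
supremum of $\PP(y\in A)$ over $y\in\Sel(Y\mid G,H)$ with $\E[y]=\kappa$. The
corresponding infimum is $1-U_{\R\setminus A}(\kappa)$.

\begin{corollary}[Extremal probabilities]\label{cor:prob}
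Suppose $\Sel(Y\mid G,H)\ne\emptyset$, and let $A$ be the union of disjoint
compact intervals $[a_1,b_1],\dots,[a_n,b_n]$. Then
\[
\sup_{y\in\Sel(Y\mid G,H)}\PP(y\in A)
=\sum_{i=1}^n\bigl(1-\hG(a_i)-\hH(b_i)\bigr)
-\max_\sigma\sum_{i=1}^n\delta(b_i,a_{\sigma(i)}),
\]
where $\sigma$ ranges over the permutations of $\{1,\dots,n\}$. For
$\E_{\min}<\kappa<\E_{\max}$,
\begin{equation}\label{eq:U}
U_A(\kappa)=\min_{\lambda\in\R}\{V(\1_A+\lambda x)-\lambda\kappa\}.
\end{equation}
In the regular case, every Borel set $B$ satisfies
$U_B(\kappa)=\sup_{K\subseteq B}\inf_{A\supseteq K}U_A(\kappa)$, with $K$
compact and $A$ as above.
\end{corollary}

\begin{proof}
Write $\1_A(x)=\sum_i\1_{\{x\ge a_i\}}+\sum_i(\1_{\{x\le b_i\}}-1)$ and apply
Theorem~\ref{thm:match}. The partial matchings are the doubly substochastic
matrices. Since $\delta\ge0$, Birkhoff's theorem shows that a permutation matrix
is optimal.

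In the regular case, Corollary~\ref{cor:transfer} shows that $U_B(\kappa)$ is
the supremum of $\nu(B)$ over the weakly compact set of $\nu\in\LL(G,H)$ with
mean $\kappa$. Inner regularity reduces the last claim to compact sets $K$. The
closed $1/m$-neighbourhoods $A_m$ of $K$ are finite unions of compact intervals.
The upper semicontinuous functions $\nu\mapsto\nu(A_m)$ decrease to $\nu(K)$. So
their maxima over a compact set decrease to the maximum of $\nu(K)$.
\end{proof}

When $G=H=0$ we have $V(f)=\E\sup_{x\in Y}f(x)$, and \eqref{eq:U} becomes the
formula for the upper bound in \cite[Theorem 2.13]{BM}.

\subsection{Further extensions: higher moments}\label{sub:moments}

Taking $f(x)=\pm x$ in Theorem~\ref{thm:match}(ii), with $h$ a nondecreasing
power function, adds arbitrary quantile restrictions to
\cite[Theorem 2.20]{BM} at interior values of the moment. For convex powers, one
of the two bounds has a direct form.

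Let $(G,H)$ be compatible, and let $\underline Q\le\overline Q$ be the quantile
functions of $\nlo$ and $\nup$. For $q\in\R$, let $\nu_q$ be the law of
$\Mid(\underline Q,q,\overline Q)$ under Lebesgue measure on $(0,1)$. For $h$ as
in Theorem~\ref{thm:match}(ii), dominated convergence shows that
$q\mapsto\int h\,d\nu_q$ is continuous, with limits $\int h\,d\nlo$ and
$\int h\,d\nup$. It therefore takes every value strictly between them.

\begin{proposition}[Convex moments]\label{prop:convex}
In the regular case, let $(G,H)$ be compatible. All extrema below are over
$y\in\Sel(Y\mid G,H)$.
\begin{enumerate}
\item Let $\E_{\min}<\kappa<\E_{\max}$, and choose $q$ such that $\nu_q$ has
mean $\kappa$. For every convex $f:\R\to\R$ with $f(y_L)$ and $f(y_U)$
integrable,
\[
\min\{\E f(y):\E[y]=\kappa\}=\int f\,d\nu_q.
\]
\item Let $y_L\ge0$, $r>1$, $\E y_U^r<\infty$ and
$\int x^r\,d\nlo<\mu_r<\int x^r\,d\nup$. Choose $q$ with
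$\int x^r\,d\nu_q=\mu_r$. Then
\[
\max\{\E[y]:\E[y^r]=\mu_r\}=\int x\,d\nu_q.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Raise $H$ to $1-\hG$ on $(-\infty,q]$, and raise $G$ to $1-\hH$ on
$[q,\infty)$. No pair $s<t$ has both values raised. By Remark~\ref{rem:tight}
and Lemma~\ref{lem:extreme}, some selectionable law meets the new restrictions.
By \eqref{eq:bench}, it gives mass $\hG(t)$ to $(-\infty,t)$ for $t\le q$ and
mass $\hH(s)$ to $(s,\infty)$ for $s\ge q$. These values identify it as $\nu_q$.
Thus $\nu_q$ belongs to $\LL(G,H)$ and minimizes there the mass of each of these
half-lines.

Let $\beta$ be a subgradient of $f$ at $q$, and put
$g(x)=f(x)-f(q)-\beta(x-q)\ge0$. Each set $\{g>v\}$ with $v>0$ is a disjoint
union of at most two such half-lines. Hence $\int g\,d\nu\ge\int g\,d\nu_q$ for
all $\nu\in\LL(G,H)$, that is,
\[
\int f\,d(\nu-\nu_q)\ \ge\ \beta\int x\,d(\nu-\nu_q).
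\]
In (i) the right side vanishes. In (ii) take $f(x)=(x_+)^r$, so that the left
side vanishes. There $q>0$, because $\nu_q=\nlo$ for $q\le0$, and so $\beta>0$.
This proves both bounds, and Corollary~\ref{cor:transfer} shows that they are
attained.
\end{proof}

\subsection{Extension to random convex sets in \texorpdfstring{$\R^d$}{Rd}}

Let $X$ be a nonempty random compact convex set in $\R^d$, and let
$g:\R^d\to\R$ be continuous. Then $Y=g(X)$ is a random interval, whose endpoints
we assume integrable. For $y\in\Sel(Y)$, the set $\{x\in X:g(x)=y\}$ is a.s.\
nonempty and closed, and its graph is measurable. It therefore has a measurable
selection \cite{Molchanov}. Consequently
\[
\{g(\xi):\xi\in\Sel(X)\}=\Sel(Y).
\]
All the results above thus hold for selections of $X$, provided that the
restrictions and the objective depend on $\xi$ only through $g(\xi)$. No
approximation and no assumption on the interior of $X$ is needed. We make no
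claim about problems involving several indices at once, such as the vector mean
restriction in \cite[Theorem 2.34]{BM}.

\end{document}
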